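# How Much Relative Noise Is Too Much? A Sharp Criterion for the $O(1/T)$ Rate in Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate a relative-noise oracle must be for unconstrained monotone Lipschitz variational inequalities to be solvable at the deterministic rate $O(1/T)$, uniformly in the dimension. Suppose that $m$ units of work estimate the operator at a point with relative root-mean-square error $\alpha(m)$, with no assumption on bias or independence. Put $I(T)=\sum_{2^k\le T}\alpha(2^k)$. We prove that the normalized minimax residual after $T$ units of work lies between $c\,e^{cI(T)}/T$ and $C\,e^{CI(T)}/T$, for absolute constants $c,C>0$. Hence the deterministic rate is attainable if and only if $\sum_m\alpha(m)/m<\infty$. For unbiased oracles whose relative error is stochastically dominated by an integrable variable $\xi\ge1$, the criterion becomes $\mathbb E[\xi\log\xi]<\infty$, which allows infinite variance. The lower bounds hold for all randomized methods, already on affine cocoercive problems. The upper bound uses the Lipschitz constant and the profile $\alpha$. A parameter-free version attains $O(1/T)$ in probability whenever $\alpha(m)=O(\log^{-q}m)$ for some $q>1$.

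## 1 Introduction

We study the problem

$$\text{find }x^*\in\mathbb R^d\text{ with }\langle A(x^*),x-x^*\rangle\ge0\text{ for every }x\in\mathbb R^d, \tag{VI}$$

that is, $A(x^*)=0$, for a monotone Lipschitz operator $A$. With $T$ exact evaluations, both the gap function and the residual $\|A(x)\|$ can be reduced to $O(1/T)$ [9, 20]. Noise of fixed variance slows this to $1/\sqrt T$.

Antonakopoulos, Pethick, Kavis, Mertikopoulos and Cevher [1] asked which conditions on the oracle remove this loss. They found a sufficient one in Polyak's relative noise model [12], where the error scales with $\|A(x)\|$. If $A$ is cocoercive and the oracle is unbiased, bounded and of finite relative variance, then the gap decays as $O(1/T)$, even with untuned step-sizes.

Their argument adds up variances. It does not apply to multiplicative errors with heavy tails, to correlated measurements, or to numerical routines whose bias shrinks as they run longer. This leaves two questions:

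1. *What condition on a relative-noise oracle is both necessary and sufficient for the rate $O(1/T)$?*
2. *How much of that range can be covered by one method that knows nothing about the oracle?*

**Our contributions in the context of related work.** We describe an oracle by the relative accuracy $\alpha(m)$ that it guarantees for $m$ units of work.

1. For every such profile, the minimax residual is $e^{\Theta(I(T))}/T$ up to absolute factors and scaling (Theorems 1 and 2). This answers the first question for the class of oracles with a given profile.
2. For unbiased noise with a prescribed integrable tail bound, the threshold is $\mathbb E[\xi\log\xi]<\infty$. Integrability alone already gives $T^{-1+o(1)}$ (Theorem 3).
3. One parameter-free method attains $O(1/T)$ in probability for all profiles with $\alpha(m)=O(\log^{-q}m)$, $q>1$. This covers every $\xi$ with a finite moment of some order $p>1$ (Theorem 4).

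| | Operator | Noise | Guarantee |
|---|---|---|---|
| [1] | cocoercive | relative, unbiased, bounded, finite variance | gap $O(1/T)$ |
| [6] | Lipschitz, variationally stable | relative, unbiased, finite variance | regret $O(1)$ |
| [14] | monotone, Lipschitz | absolute, unbiased, moment $p\in(1,2]$ | gap $\tilde O(T^{-(p-1)/p})$ |
| Theorems 1, 2 | monotone, Lipschitz | relative, any profile $\alpha$ | residual $O(1/T)$ iff $\sum\alpha(m)/m<\infty$ |
| Theorem 3 | monotone, Lipschitz | relative, unbiased, dominated by integrable $\xi\ge1$ | residual $O(1/T)$ iff $\mathbb E[\xi\log\xi]<\infty$ |

**Table 1:** Dimension-free guarantees for unconstrained problems.

Besides [1], the closest positive result is that of Hsieh et al. [6], who remove cocoercivity but keep finite variance. For errors of fixed relative size, Vasin et al. [15] find the tolerances of descent-ascent and extra-gradient methods. Vasin and Gasnikov [16] show that such errors worsen the complexity exponent of linear-span methods in convex minimization. Lobanov et al. [8] turn heavy-tailed multiplicative noise into a constant relative error, and note that a sufficiently robust accelerated outer method is missing. Paing and Jacot [11] study tunable *absolute* accuracy in convex minimization.

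Several of our tools are borrowed. Lemma A.1 combines a multiplier inequality in the tradition of Zames and Falb [7, 19] with the transportation formula for enlargements of monotone operators [4]. Randomized telescoping follows Rhee and Glynn [13], and Asi et al. [3] applied it to proximal points. The median estimator is due to Nemirovski and Yudin [10]. The lower bound uses the Helson–Szegő phase estimate [5] and random rotations of chain-like instances [2, 17]. Filters that add phase lead at many scales are familiar from Bode's work on feedback design [18].

## 2 Problem setup and preliminaries

**Regularity conditions.** Norms are Euclidean and methods start at the origin.

**Assumption 1.** The operator $A:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and it has a zero $x^*$ with $\|x^*\|\le D$, where $D>0$.

Our lower bounds use operators that are also $(1/L)$-cocoercive:

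$$L\langle A(x)-A(y),x-y\rangle\ge\|A(x)-A(y)\|^2 .$$

**Merit functions.** We measure a point $\hat x$ by its residual $\|A(\hat x)\|$ and by the restricted gap

$$\operatorname{Gap}_R(\hat x)=\sup_{\|x\|\le R}\langle A(x),\hat x-x\rangle\le\|A(\hat x)\|\,(\|\hat x\|+R). \tag{1}$$

The inequality follows from monotonicity.

**Constants.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We fix a small negative power of two $\eta$, such that finitely many inequalities of the form $C\eta\le1$ hold. In the proofs, constants that depend on this choice are written $C_\eta$.

## 3 The method

### 3.1 Oracle structure and accuracy profiles

A call to the oracle specifies a point $x$ and an integer *effort* $m\ge1$, and costs $m$. The law of the answer may depend on all earlier queries and answers, but the oracle does not see the method's private coins.

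**Assumption 2** (Accuracy profile). For a non-increasing function $\alpha:\mathbb N\to(0,1]$, every answer $g$ satisfies

$$\mathbb E\big[\|g-A(x)\|^2\,\big|\,\text{past}\big]\le\alpha(m)^2\|A(x)\|^2 .$$

The restriction $\alpha\le1$ is harmless, since the answer $0$ has relative error one. We write

$$I(T)=\sum_{k\ge0:\;2^k\le T}\alpha(2^k).$$

**Example 1** (Finite variance). If single samples are unbiased with relative variance $\sigma^2$, averaging gives $\alpha(m)=\min\{1,\sigma/\sqrt m\}$.

**Example 2** (Correlated measurements). Suppose that the errors of consecutive samples at $x$, conditionally on the history before the batch, satisfy $\mathbb E\langle U_s,U_t\rangle\le\rho(|s-t|)\|A(x)\|^2$. If $\rho(k)=O(\log^{-2q}k)$, averaging gives $\alpha(m)=O(\log^{-q}m)$.

**Example 3** (Numerical evaluation). Suppose that a deterministic routine reaches relative accuracy $a$ at cost $m(a)$. By Fubini's theorem, $I$ is bounded exactly when $\int_0^1\log m(a)\,da<\infty$. Even a cost of $\exp(a^{-1/2})$ passes this test.

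Our second model is an ordinary stochastic oracle, in which each sample costs one.

**Assumption 3** (Heavy-tailed relative noise). For an integrable random variable $\xi\ge1$, every sample $g=A(x)+U$ satisfies

$$\mathbb E[U\mid\text{past}]=0,\qquad \mathbb P\big(\|U\|>s\|A(x)\|\;\big|\;\text{past}\big)\le\mathbb P(\xi>s)\quad(s\ge0).$$

### 3.2 Optimism at all time scales

Fix a horizon $n$. For sequences $u=(u_1,\dots,u_n)$ of square-integrable random vectors, put

$$\langle u,w\rangle_n=\frac1n\sum_{t=1}^n\mathbb E\langle u_t,w_t\rangle,\qquad \|u\|_n^2=\langle u,u\rangle_n .$$

A fixed vector is identified with a constant sequence. Let $(\partial u)_1=u_1$ and $(\partial u)_t=u_t-u_{t-1}$ for $t\ge2$. The filter

$$P_\tau=(\mathrm{Id}+\tau\partial)^{-1}$$

is an exponential moving average with window $\tau$.

Choose $K\ge1$ and *margins* $\varepsilon_1,\dots,\varepsilon_K$ with

$$\frac{2^{-k/4}+2^{-(K-k)/4}}{100}\le\varepsilon_k\le\frac1{25}. \tag{2}$$

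Set $b_0=1$, $b_k=(1-\varepsilon_k)b_{k-1}$, and

$$M=\mathrm{Id}-\sum_{k=1}^K\varepsilon_kb_{k-1}P_{2^k},\qquad W=\partial^{-1}M .$$

Given a starting point $y_\circ$ and signals $f_t$, the *multiscale optimistic* recursion is

$$X_1=y_\circ,\qquad X_{t+1}=X_t-(Mf)_t. \tag{MSO}$$

Equivalently, $X=y_\circ-Wf+Mf$.

The optimistic gradient method subtracts a multiple of the previous signal. In contrast, (MSO) subtracts moving averages of all dyadic lengths. The margin $\varepsilon_k$ damps oscillations of period about $2^k$, and the total price is that slow motion is reduced by the factor $b_K$. The following energy inequality quantifies the damping for nonlinear operators.

**Proposition 1.** *Let $F$ be Lipschitz and $\mu$-strongly monotone with zero $y^*$, and let $v_\circ=F(y_\circ)$. Suppose that, for some $r>0$,*

$$\mu\|y_\circ-y^*\|\le r,\qquad \|v_\circ\|\sqrt{2^K/n}\le\eta^2r,\qquad \mu2^Kb_K\ge1/\eta. \tag{3}$$

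*(a) Let $v_t=F(y_t)$, where $y=y_\circ-W(v+e)+h$. Let $2\le p\le p'\le2^K$ be powers of two, and let $E\ge\|v\|_n+r$. If*

$$\|e\|_n\le\eta^2E\min_{p\le2^k\le p'}\varepsilon_k,\qquad \|h\|_n\le\eta^2\sqrt p\,E,$$

*then $\|(P_p-P_{p'})v\|_n\le C\eta E$ and $\|P_{2^K}v\|_n\le3\eta E$.*

*(b) If $F$ is $\ell$-Lipschitz, $X$ follows (MSO) and $v_t=F(X_t)$, then $\|(\mathrm{Id}-P_p)v\|_n\le p\ell\|f\|_n+\eta^2r$ for $1\le p\le2^K$.*

The proof is in Appendix A. With constant margins, (MSO) computes resolvents at polynomial cost while preserving relative accuracy.

**Proposition 2.** *Let $F$ be monotone and $1$-Lipschitz. Suppose that $F(y)$ can be estimated with conditional root-mean-square error at most $\delta(\|F(y)\|+r)$, where $\delta\le\eta^3$ and $r>0$. Given $z$ and an integer $\lambda\ge1$, define $y_z,v_z$ by*

$$y_z+\lambda v_z=z,\qquad v_z=F(y_z).$$

*There is a routine $\mathrm{Res}(z,\lambda)$, independent of $\delta$ and $r$, whose output $Y$ satisfies*

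$$\|Y-y_z\|_{L^2}\le C\lambda(\delta+\lambda^{-1/2})(\|v_z\|+r),\qquad \|F(Y)\|_{L^2}\le\|v_z\|+C\eta(\|v_z\|+r).$$

*The number of estimates it uses depends only on $\lambda$ and is at most $C_\eta\lambda^5$.*

### 3.3 Rare accurate corrections

At long time scales the margins must be small, so the signal must be accurate there. We can afford accurate calls only rarely. Moreover, an accurate call at $X_t$ has error proportional to all of $F(X_t)$, including its fast oscillations. We therefore make these calls near resolvent points, where the value of $F$ is close to the slow part of the signal.

Given $m_0$ and a number of levels $J\ge1$, put

$$m_{j+1}=m_j^{40},\qquad \lambda_j=m_j^3,\qquad q_j=m_j^{19}.$$

At time $t$, let $f^0_t$ estimate $F(X_t)$ with effort $m_0$. Then, for $j=1,\dots,J$:

1. Set $w^j_t=(P_{m_j}f^{j-1})_t$ and $z^j_t=X_t+\lambda_jw^j_t$.
2. Toss an independent coin with success probability $m_j^{-17}$. On success, compute $Y=\mathrm{Res}(z^j_t,\lambda_j)$ using calls of effort $m_j$, and set $d^j_t=m_j^{17}(X_t-Y)/\lambda_j$. Otherwise set $d^j_t=0$.
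3. Set $f^j_t=f^{j-1}_t+(P_{q_j}d^j)_t$.

A *stage* runs (MSO) for $n$ steps with $f=f^J$. It then draws $t$ uniformly from $\{1,\dots,n\}$ and returns $\mathrm{Res}(z^J_t,\lambda_J)$, computed with effort $m_J$. The full method applies successive stages to rescaled versions of $A+\mu\,\mathrm{Id}$, halving $\mu$ each time. Appendix B gives the parameters.

## 4 Non-adaptive analysis

### 4.1 General relative noise

**Theorem 1.** *Under Assumptions 1 and 2, there is a randomized method that is given $L$, $\alpha$ and $T$, spends total effort at most $T$, and returns $\hat X$ with*

$$\big(\mathbb E\|A(\hat X)\|^2\big)^{1/2}\le\frac{CLD\,e^{CI(T)}}{T},\qquad \mathbb E\operatorname{Gap}_R(\hat X)\le\frac{CLD(D+R)\,e^{CI(T)}}{T}$$

*for every $R>0$.*

The proof, in Appendix B, shows that the exact resolvent points of the sequence $z^j$ obey a perturbed form of (MSO). The relative error in that recursion involves only the accuracies at levels $j$ and above. Proposition 1 then bounds the size of the operator along each level by its size along the next, and strong monotonicity controls the last level. The margins needed for this add up to $O(1+I(T))$.

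This dependence on $I(T)$ is unavoidable.

**Theorem 2.** *Fix $\alpha$, $T$, $L$, $D$ and $R\ge2D$. In a sufficiently large dimension, the following holds for every randomized method of total effort at most $T$. There are an affine $(1/L)$-cocoercive operator satisfying Assumption 1 and a deterministic oracle satisfying Assumption 2 such that, with probability at least $1/2$,*

$$\|A(\hat X)\|\ge\frac{cLD\,e^{cI(T)}}{T},\qquad\text{and}\qquad \operatorname{Gap}_R(\hat X)\ge\frac{cLD^2e^{cI(T)}}{T}\ \text{ if }\|\hat X\|\le R .$$

The proof is in Appendix C. Cauchy's condensation test now gives the criterion.

**Corollary 1.** *Under Assumptions 1 and 2, a dimension-free residual bound $O(LD/T)$ is attainable if and only if $\sum_m\alpha(m)/m<\infty$. Restricting to cocoercive operators does not change the criterion.*

### 4.2 Heavy-tailed relative noise

Let $Q:(0,1]\to[1,\infty)$ be the non-increasing quantile function of $\xi$, and put

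$$I_\xi(T)=\sum_{k\ge0:\;2^k\le T}\int_0^{2^{-k}}Q(p)\,dp .$$

**Theorem 3.** *Replace Assumption 2 by Assumption 3, with the law of $\xi$ known, and let $T$ count samples. Then Theorem 1 holds with $I_\xi$ in place of $I$. So does Theorem 2, with prefactors that depend on $\xi$ and with an oracle $g(x;\omega)$ driven by i.i.d. seeds.*

*In particular, the residual rate $T^{-1+o(1)}$ is always attainable. A dimension-free rate $O(1/T)$ is attainable over the whole class if and only if $\mathbb E[\xi\log\xi]<\infty$.*

The proof is in Appendix D. For example, a tail bound $\mathbb P(\xi>s)\asymp s^{-1}(\log s)^{-a}$ with $a>1$ permits the deterministic rate exactly when $a>2$.

## 5 Adaptive analysis

Under a slightly stronger condition, neither $L$ nor the profile needs to be known.

**Theorem 4.** *There is a method whose only input is its budget $T$, with the following property. Suppose that Assumptions 1 and 2 hold with $\alpha(m)=O(\log^{-q}m)$ for some $q>1$. Then there are $C'$ and $T_0$, depending only on $L$ and $\alpha$, such that*

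$$\mathbb P\big(\|A(\hat X)\|>uD/T\big)\le C'/u^2+1/T\qquad(u>0,\ T\ge T_0).$$

*The same holds under Assumptions 1 and 3 if $\mathbb E[\xi\log^q\xi]<\infty$ for some $q>1$, with constants depending on $L$ and the unknown law of $\xi$.*

*Proof.* Define

$$\alpha_i(m)=\min\{1,\,2^i/(k\log^2k)\},\qquad k=\lfloor\log_2m\rfloor+2 .$$

Each $\alpha_i$ satisfies the criterion of Corollary 1. For $1\le i\le\log T$, run the method of Theorem 1 with Lipschitz constant $2^i$, profile $\alpha_i$ and budget $\lfloor T/(4i^2)\rfloor$. A run respects its budget whether or not its inputs are valid. They are valid for some fixed index $i^*$, whose output therefore has root-mean-square residual $O(D/T)$.

At each output, make $\lceil\log^2T\rceil$ calls of effort $\lfloor\sqrt T\rfloor$ and take the median of their norms. Return the output with the smallest median. For large $T$ the total effort is at most $T$; for smaller $T$, return $0$.

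For large $T$, each of these calls has relative error at most $1/2$ with conditional probability at least $3/4$. By Azuma's inequality, with probability at least $1-1/T$, every median lies between $1/2$ and $3/2$ times the true residual. The selected residual is then at most three times that of run $i^*$. Chebyshev's inequality gives the claim.

Under Assumption 3, use the estimator of Appendix D, which does not depend on $\xi$ and has relative error $O(\log^{-q}m)$. Its error may exceed one for small $m$. This does not matter, because run $i$ only uses efforts with $\alpha_i(m)<1$. ∎

## 6 Concluding remarks

For relative noise, the stochastic–deterministic gap closes exactly when the errors attainable at dyadic costs are summable. Finite variance, unbiasedness and cocoercivity are all dispensable.

These are complexity results: our constants are very large, and we make no practical claim for the method. We have not treated constraints or an additional absolute noise term. When $I(T)$ is unbounded, the constants in the two exponents do not match. It also remains open whether one method can adapt to every profile satisfying Corollary 1.

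## References

[1] K. Antonakopoulos, T. Pethick, A. Kavis, P. Mertikopoulos, V. Cevher. Sifting through the noise: Universal first-order methods for stochastic variational inequalities. NeurIPS, 2021.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[3] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

[4] R. Burachik, C. Sagastizábal, B. Svaiter. ε-enlargements of maximal monotone operators: Theory and applications. In *Reformulation*, Kluwer, 1999.

[5] H. Helson, G. Szegő. A problem in prediction theory. Ann. Mat. Pura Appl., 1960.

[6] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. NeurIPS, 2022.

[7] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

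[8] A. Lobanov, D. Dvinskikh, A. Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415, 2026.

[9] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.

[10] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[12] B. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[13] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[14] A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. ICML, 2023.

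[15] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

[16] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[17] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[18] H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[19] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[20] T. Yoon, E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. ICML, 2021.

## A The energy inequality

All our filters are causal convolutions, so they commute. Since $\langle u,\partial u\rangle_n\ge0$, both $P_\tau$ and $\mathrm{Id}-P_\tau=\tau\partial P_\tau$ are firmly nonexpansive. In particular, they have norm at most one and nonnegative quadratic forms. For a constant sequence $v_\circ$, summing a geometric series gives

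$$\|(\mathrm{Id}-P_\tau)v_\circ\|_n\le\|v_\circ\|\sqrt{\tau/n}. \tag{A.1}$$

Write $\Pi_k=P_{2^k}$. Then

$$M=b_K\mathrm{Id}+\sum_k\varepsilon_kb_{k-1}(\mathrm{Id}-\Pi_k),\qquad W=b_K\partial^{-1}+\sum_k\varepsilon_kb_{k-1}2^k\Pi_k .$$

Consequently, for every $k$,

$$\|M\|\le1,\qquad \|M^{-1}\|\le1/b_K,\qquad \langle u,Wu\rangle_n\ge\varepsilon_kb_k2^k\|\Pi_ku\|_n^2 . \tag{A.2}$$

By (2), $b_{k-1}\le2^{1/16}b_k$.

**Lemma A.1.** *Let $F$ be monotone, $v_t=F(y_t)$, $v_\circ=F(y_\circ)$ and $\tau\ge1$. Put $\bar y=y_\circ+P_\tau(y-y_\circ)$ and $\bar v=v_\circ+P_\tau(v-v_\circ)$. There are $\Gamma_t\ge0$ such that*

$$\langle F(y')-\bar v_t,\,y'-\bar y_t\rangle\ge-\Gamma_t\ \text{ for all }y',\qquad \frac1{2n}\sum_t\mathbb E\Gamma_t\le\langle v-\bar v,\,y-\bar y\rangle_n .$$

*Proof.* Let $\theta=\tau/(1+\tau)$. Define probability measures on the graph of $F$ by

$$\nu_0=\delta_{(y_\circ,v_\circ)},\qquad \nu_t=\theta\nu_{t-1}+(1-\theta)\delta_{(y_t,v_t)} .$$

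The mean of $\nu_t$ is $(\bar y_t,\bar v_t)$. Set $\Gamma_t=\int\langle v-\bar v_t,y-\bar y_t\rangle\,d\nu_t$. This is half the mean of $\langle v-v',y-y'\rangle$ over two independent draws, so $\Gamma_t\ge0$. Integrating $\langle F(y')-v,y'-y\rangle\ge0$ gives the first claim.

The covariance formula for a mixture gives

$$\Gamma_t=\theta\Gamma_{t-1}+\tau^{-1}\langle v_t-\bar v_t,\,y_t-\bar y_t\rangle .$$

Sum over $t$, and use $\Gamma_0=0$ and $\tau(1-\theta)=\theta\ge1/2$. ∎

**Lemma A.2.** *For all sequences $u,e$, all $k\le K$ and all $1\le i\le i'\le K$,*

$$\|\Pi_kM\|\le Cb_k, \tag{A.3}$$

$$\sum_{k=1}^Kb_k^{-1}\big|\langle(\mathrm{Id}-\Pi_k)u,\,\Pi_kMe\rangle_n\big|\le C\|u\|_n\|e\|_n, \tag{A.4}$$

$$\|(\Pi_i-\Pi_{i'})u\|_n^2\le C\sum_{k=i}^{i'}\|\Pi_k(\mathrm{Id}-\Pi_k)u\|_n^2 . \tag{A.5}$$

*Proof.* It suffices to treat deterministic sequences with unnormalized $\ell^2$ norms. Extend inputs by zero to $\mathbb Z$. By causality, outputs on $\{1,\dots,n\}$ are unchanged.

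We identify filters with their Fourier symbols on $[-\pi,\pi]$. With $x_k=2^k|1-e^{\mathrm i\omega}|$,

$$|\Pi_k|\le\min\{1,1/x_k\},\qquad |1-\Pi_k|\le\min\{1,x_k\}.$$

Splitting the formula for $M$ at index $k$ gives

$$|M|\le b_k+\sum_{l\le k}b_k2^{(k-l+1)/16}x_l^{1/8}\le Cb_k(1+x_k^{1/8}).$$

Thus $|\Pi_kM|\le Cb_k$, which proves (A.3).

For (A.4), write each inner product as its sum over $\mathbb Z$ minus its sum over $t>n$. The sums over $\mathbb Z$ are controlled by Parseval's identity, because $\sum_k\min\{x_k,1/x_k\}(1+x_k^{1/8})\le C$.

For $t>n$ we have $((\mathrm{Id}-\Pi_k)u)_t=-(1+2^{-k})^{n-t}(\Pi_ku)_n$. The sum over $t>n$ therefore equals

$$-2^k\big\langle(\Pi_ku)_n,\,(\Pi_k^*\Pi_kMe)_{n+1}\big\rangle .$$

By Fourier inversion, its absolute value is at most $Cb_ks_k(u)s_k(e)$, where $s_k(u)=2^{k/2}\int|\Pi_k|\,\|\hat u\|\,d\omega$. By Cauchy–Schwarz,

$$s_k(u)^2\le\Big(2^k\!\int|\Pi_k|x_k^{-1/2}\Big)\Big(\int|\Pi_k|x_k^{1/2}\|\hat u\|^2\Big)\le C\int\min\{x_k,1/x_k\}^{1/2}\|\hat u\|^2 .$$

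Hence $\sum_ks_k(u)^2\le C\|u\|^2$, and (A.4) follows.

For (A.5), let $\chi(s)=3s^2-2s^3$, so that $\chi'(s)=6s(1-s)$. We have

$$\Pi_k-\Pi_{k+1}=\tfrac12(1+\Pi_{k+1})\,\Pi_k(1-\Pi_k).$$

It follows that $\chi(\Pi_k)-\chi(\Pi_{k+1})=G_k\Pi_k(1-\Pi_k)$, where

$$G_k=\tfrac12(1+\Pi_{k+1})\int_0^1\chi'\big(s\Pi_k+(1-s)\Pi_{k+1}\big)\,ds .$$

The filters $G_k$ are causal and satisfy $|G_k|\le C\min\{x_k,1/x_k\}$. Thus $\sum_k|G_k|^2\le C$, and $\|\sum_kG_ku^k\|_n^2\le C\sum_k\|u^k\|_n^2$ for any sequences $u^k$. Telescoping proves (A.5) with $\chi(\Pi_i)-\chi(\Pi_{i'})$ on the left. The identity $s-\chi(s)=(1-2s)s(1-s)$ handles the two end terms. ∎

*Proof of Proposition 1.* (a) Let $u^k=(\mathrm{Id}-\Pi_k)v$ and $\rho_k=\|(\mathrm{Id}-\Pi_k)v_\circ\|_n$. By (A.1) and (3), $\rho_k\le2^{-(K-k)/2}\eta^2r$. Lemma A.1 gives

$$\big\langle(\mathrm{Id}-\Pi_k)(v-v_\circ),\,(\mathrm{Id}-\Pi_k)(h-W(v+e))\big\rangle_n\ge0 .$$

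Expand this using $W(\mathrm{Id}-\Pi_k)=2^k\Pi_kM$, apply (A.2) and (A.3), and divide by $2^kb_k$. The result is

$$\varepsilon_k\|\Pi_ku^k\|_n^2\le\frac{|\langle u^k,\Pi_kMe\rangle_n|}{b_k}+\frac{E\|h\|_n}{2^kb_k}+C\rho_kE .$$

Divide by $\varepsilon_k$ and sum over $p\le2^k\le p'$. By (2),

$$\sum_{2^k\ge p}(\varepsilon_k2^kb_k)^{-1}\le Cp^{-1/2},\qquad \sum_k\rho_k/\varepsilon_k\le C\eta^2r .$$

With (A.4), this yields $\sum_k\|\Pi_ku^k\|_n^2\le C\eta^2E^2$. Now (A.5) proves the first claim.

Next, $v+e=\partial M^{-1}(y_\circ-y+h)$, and strong monotonicity gives $\mu\|y-y_\circ\|_n\le\|v\|_n+r\le E$. Therefore

$$\|\Pi_Kv\|_n\le\|e\|_n+\frac{E/\mu+\|h\|_n}{2^Kb_K}\le3\eta E,$$

where we used $\sqrt p\le2^Kb_K$.

(b) We have $\|\partial(v-v_\circ)\|_n\le\ell\|Mf\|_n\le\ell\|f\|_n$. Combine this with $\mathrm{Id}-P_p=pP_p\partial$ and (A.1). ∎

## B Upper bounds

All sequences below are square-integrable, by induction on time and Lipschitz continuity. We use one elementary inequality twice. Let $G$ be monotone, let $G'(y)=G(y)+\mu(y-z)$, and let $y^*$ be the zero of $G'$. Since $\mu\|y-y^*\|\le\|G'(y)\|$,

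$$\|G(y)\|\le2\|G'(y)\|+\mu\|y^*-z\|. \tag{B.1}$$

### B.1 Proof of Proposition 2

Put $p=4\eta^{-4}$, $\gamma=\eta/(2p)$, $\mu=\gamma/\lambda$, and

$$F'(y)=\gamma F(y)+\mu(y-z),\qquad r'=\gamma(\|v_z\|+r).$$

The operator $F'$ is $(\eta/p)$-Lipschitz and $\mu$-strongly monotone, with zero $y_z$. By (B.1), it can be estimated with error at most $2\delta(\|F'(y)\|+r')$.

Take all margins equal to $1/25$. Let $K$ be minimal with $2^K\ge p$ and $\mu2^Kb_K\ge1/\eta$, and put $n=(2\lambda2^K/\eta^2)^2$. Since $b_K\ge2^{-K/16}$, we have $n\le C_\eta\lambda^5$. Run (MSO) from $z$, with $f_t$ an estimate of $v_t=F'(X_t)$. Return a uniformly random point among $X_1,\dots,X_n$.

Condition (3) holds for $F'$ and $r'$, because $\mu\|z-y_z\|\le r'$ and $\|F'(z)\|\le\gamma(1+\lambda)\|v_z\|\le2\lambda r'$. Set $E=\|v\|_n+r'$, $e=f-v$ and $h=Mf$. Then $\|e\|_n\le2\delta E$ and $\|h\|_n\le\|f\|_n\le2E$. Both parts of Proposition 1, with $p'=2^K$, give $\|v\|_n\le C\eta E$. Hence

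$$\|v\|_n\le C\eta r',\qquad \|e\|_n\le4\delta r',\qquad \|f\|_n\le r' .$$

The bound on $F(Y)$ now follows from (B.1).

For the distance bound, let $X^+=X-Mf=z-Wf$. The filter $W^{-1}=M^{-1}\partial$ has a nonnegative quadratic form, because $W$ does. Therefore

$$\langle f,X^+-y_z\rangle_n\le\langle W^{-1}(z-y_z),X^+-y_z\rangle_n\le\frac{\|z-y_z\|\,\|X^+-y_z\|_n}{b_K\sqrt n}.$$

Strong monotonicity gives

$$\mu\|X-y_z\|_n^2\le\langle f,X^+-y_z\rangle_n+\langle f,Mf\rangle_n-\langle e,X-y_z\rangle_n .$$

Put $Z=\mu\|X-y_z\|_n$. Since $\mu b_K\sqrt n\ge\lambda$ and $\mu\le1/\lambda$,

$$Z^2\le r'(Z+r')/\lambda+r'^2/\lambda+4\delta r'Z .$$

Thus $Z\le C(\delta+\lambda^{-1/2})r'$. Dividing by $\mu$ finishes the proof. ∎

### B.2 Parameters of a stage

Let $S=1+I(T)$ and $N_i=2^{40^i}$ for $i\ge0$. Since $\alpha$ is non-increasing,

$$\sum_{N_i\le T}\alpha(N_i)\log_2N_i\le2I(T). \tag{B.2}$$

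Let $m_0$ be the smallest $N_i$ for which

$$\sum_{l\ge i,\;N_l\le T}\alpha(N_l)+\sum_{l\ge i}N_l^{-1}\le\eta^4 .$$

At index $i-1$, one of these two sums exceeds $\eta^4/2$. If it is the first, (B.2) gives $\log m_0\le C_\eta I(T)$. If it is the second, $m_0\le C_\eta$. In either case,

$$\eta^{-4}\le m_0\le e^{C_\eta S}.$$

For $K$ with $m_2\le2^K\le T$, let $J\ge1$ be maximal with $m_{J+1}\le2^K$. Put

$$\beta_j=\alpha(m_j)+1/m_j,\qquad \sigma_j=\sum_{i=j}^J\beta_i\le\eta^4,$$

$$\varepsilon_k=\frac{2^{-k/4}+2^{-(K-k)/4}}{100}+\eta^{-3}\sum_{j\le J:\;m_{j+3}\ge2^k}\beta_j . \tag{B.3}$$

These margins satisfy (2). Since $\log m_{j+3}=40^3\log m_j$, (B.2) gives $\sum_k\varepsilon_k\le C_\eta S$. Hence $b_K\ge b:=e^{-C_\eta S}$, where $b$ does not depend on $K$.

For $0<\mu\le L$, define

$$A_\mu=A+\mu\,\mathrm{Id},\qquad \gamma=\frac{\eta}{2Lm_1},\qquad F=\gamma A_\mu .$$

Choose $K$ minimal with $2^K\ge\max\{m_2,(\eta b\gamma\mu)^{-1}\}$, and set $n=2^K/\eta^4$.

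One call to $\mathrm{Res}$ at level $j$ costs at most $C_\eta m_j^{16}$. That level therefore has expected cost at most $C_\eta/m_j$ per step, and the final call costs at most $C_\eta n$. It follows that there is $\Lambda=e^{C_\eta S}$ such that, for $\Lambda L/T\le\mu\le L$, we have $2^K\le T$ and the stage has expected cost at most $\Lambda L/\mu$.

### B.3 Analysis of a stage

**Proposition B.1.** *For $\Lambda L/T\le\mu\le L$, a stage started at $y_\circ$ returns $Y$ with*

$$\|A_\mu(Y)\|_{L^2}\le\tfrac15\big(\|A_\mu(y_\circ)\|+\mu D\big).$$

*Proof.* The zero $x_\mu$ of $A_\mu$ satisfies $\langle x_\mu,x_\mu-x^*\rangle\le0$, so $\|x_\mu\|\le D$. Put $v_\circ=F(y_\circ)$ and $r=\|v_\circ\|+\gamma\mu D$. Then (3) holds with modulus $\gamma\mu$, and $F$ is $(\eta/m_1)$-Lipschitz. By (B.1), effort $m$ estimates $F(y)$ with error at most $2\alpha(m)(\|F(y)\|+r)$.

Set $y^0=X$ and $v^0=F(X)$. For $j\ge1$, let $(y^j_t,v^j_t)$ be the exact resolvent pair at $z^j_t$, so that

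$$v^j_t=F(y^j_t),\qquad y^j=X+\lambda_j(w^j-v^j).$$

Define

$$E_{-1}=\|f\|_n,\qquad E_j=\max\{\|v^j\|_n+r,\;E_{j-1}/2\}.$$

In particular, $E_{j-1}\le2E_j$ and $\|f\|_n\le2^{j+1}E_j$.

**Step 1: each signal tracks its own level.** We show by induction that $f^j=v^j+e^j+\partial c^j$, where

$$\|e^j\|_n\le C\beta_jE_j,\qquad \|c^j\|_n\le2q_jE_j,\qquad \|y^j-X\|_n\le\lambda_jE_j, \tag{B.4}$$

and that, for $j\ge1$,

$$\|v^j-w^j\|_n+\|v^j-P_{m_j}v^{j-1}\|_n\le C\beta_{j-1}E_{j-1}. \tag{B.5}$$

For $j=0$, take $c^0=0$. For $j\ge1$, apply Lemma A.1 to $(y^{j-1},v^{j-1})$ with $\tau=m_j$, and let $\bar y,\bar v,\Gamma$ be the resulting sequences. By (A.1) and the induction hypothesis,

$$\|\bar v-P_{m_j}v^{j-1}\|_n\le r/m_j,$$

$$\|w^j-P_{m_j}v^{j-1}\|_n\le\|e^{j-1}\|_n+\|c^{j-1}\|_n/m_j\le C\beta_{j-1}E_{j-1}.$$

Also $\|v^{j-1}-\bar v\|_n\le E_{j-1}$. Since $\|\partial(X-y_\circ)\|_n\le\|f\|_n$,

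$$\|y^{j-1}-\bar y\|_n\le\|y^{j-1}-X\|_n+m_j\|f\|_n\le m_j^2E_{j-1}.$$

Consequently $\|X-\bar y\|_n\le2m_j^2E_{j-1}$ and $n^{-1}\sum_t\mathbb E\Gamma_t\le2m_j^2E_{j-1}^2$.

Now take $y'=y^j_t$ in Lemma A.1. Substituting the formula for $y^j_t$ and solving the resulting quadratic inequality gives

$$\|v^j_t-\bar v_t\|\le\|w^j_t-\bar v_t\|+\|X_t-\bar y_t\|/\lambda_j+\sqrt{\Gamma_t/\lambda_j}.$$

As $\lambda_j=m_j^3$, the last two terms have $\|\cdot\|_n$-norm at most $Cm_j^{-1/2}E_{j-1}$. This proves (B.5). Because $\beta_{j-1}\le\eta^4$, we obtain

$$\|v^j-w^j\|_n\le E_j, \tag{B.6}$$

which is the last bound in (B.4).

Condition on the history just before the coin of level $j$ at time $t$. This history determines $v^j_t$ and $w^j_t$. By Proposition 2, we can write

$$d^j=v^j-w^j+a^j+\zeta^j,$$

where the conditional bias satisfies $\|a^j\|_n\le C\beta_jE_j$ and $\zeta^j$ is a martingale difference sequence. Proposition 2 and (B.6) also give

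$$\|\zeta^j\|_n\le\|d^j\|_n\le2m_j^{17/2}E_j .$$

The squared weights of $P_{q_j}$ sum to at most $1/q_j$. Orthogonality of martingale differences therefore gives $\|P_{q_j}\zeta^j\|_n\le2E_j/m_j$.

Since $f^{j-1}=w^j+m_j\partial w^j$, the required decomposition holds with

$$e^j=P_{q_j}(a^j+\zeta^j),\qquad c^j=m_jw^j-q_jP_{q_j}(v^j-w^j).$$

These sequences satisfy (B.4). The previous level entered their bounds only through (B.6), so the constants do not grow with $j$.

**Step 2: the energy inequality applies at every level.** By (B.5), $E_j\le(1+C\beta_{j-1})E_{j-1}$ for $j\ge1$. Hence $E_i\le2E_j$ whenever $i\ge j\ge0$. Moreover,

$$\|f^i-f^{i-1}\|_n\le\|v^i-w^i\|_n+\|e^i\|_n\le C\beta_{i-1}E_{i-1}.$$

Put $\tilde e^j=e^j+f-f^j$ and $h^j=Mf-Mc^j+y^j-X$. Using $W\partial=M$, we obtain

$$y^j=y_\circ-W(v^j+\tilde e^j)+h^j,$$

$$\|\tilde e^j\|_n\le C\sigma_jE_j,\qquad \|h^j\|_n\le4q_jE_j\le\eta^2\sqrt{m_{j+1}}\,E_j .$$

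By (B.3), $\varepsilon_k\ge\eta^{-3}\sigma_j$ whenever $2^k\le m_{j+3}$. Also $2^K<m_{J+2}$. Proposition 1(a) therefore gives

$$\|(P_{m_{j+1}}-P_{m_{j+2}})v^j\|_n\le C\eta E_j\quad(0\le j\le J-2), \tag{B.7}$$

$$\|P_{m_J}v^{J-1}\|_n\le C\eta E_{J-1}. \tag{B.8}$$

**Step 3: closing the estimates.** We claim that

$$\|(\mathrm{Id}-P_{m_j})v^{j-1}\|_n\le C\eta E_{j-1}\qquad(1\le j\le J). \tag{B.9}$$

For $j=1$, this is Proposition 1(b). For $j\ge2$, use (B.5) to replace $v^{j-1}$ by $P_{m_{j-1}}v^{j-2}$. Then apply (B.7), the bound $E_{j-2}\le2E_{j-1}$, and the identity

$$(\mathrm{Id}-P_{p'})P_p=\frac{p'}{p'-p}(P_p-P_{p'}).$$

We now show that $E_j=\|v^j\|_n+r$ for all $j\ge0$. For $j=0$, this holds because $\|f\|_n\le\|v^0\|_n+C\sigma_0E_0<2E_0$. If it holds at $j-1$, then (B.5) and (B.9) give

$$\|v^j\|_n+r\ge(1-C\eta)E_{j-1}>E_{j-1}/2,$$

so it holds at $j$.

Finally, (B.5) and (B.8) give $\|v^J\|_n\le C\eta E_J=C\eta(\|v^J\|_n+r)$. Thus $\|v^J\|_n\le C\eta r$. By Proposition 2, the output satisfies $\|F(Y)\|_{L^2}\le C\eta r\le r/5$. ∎

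### B.4 Proof of Theorem 1

If $T<4\Lambda$, return $0$, whose residual is at most $LD$. Otherwise run stages with $\mu=L,L/2,L/4,\dots$ for as long as $\mu\ge4\Lambda L/T$. The first stage starts at $0$, and each later one starts at the previous output.

We claim that every output satisfies $\|A_\mu(Y)\|_{L^2}\le\mu D$. For the first stage, this follows from Proposition B.1. For the induction step, $\|Y\|\le D+\|A_\mu(Y)\|/\mu$ gives

$$\|A_{\mu/2}(Y)\|_{L^2}\le\tfrac32\|A_\mu(Y)\|_{L^2}+\tfrac12\mu D\le4(\mu/2)D .$$

Apply Proposition B.1 conditionally on the past.

The last stage has $\mu<8\Lambda L/T$. By (B.1), its output satisfies $\|A(Y)\|_{L^2}\le3\mu D$, and also $\|Y\|_{L^2}\le2D$.

The total effort is a function of the coins alone and has mean at most $T/2$. Draw the coins in advance, conditioned on this effort being at most $T$. That event has probability at least $1/2$, so the expectations of nonnegative quantities at most double. This proves the residual bound. The gap bound follows from (1) and Cauchy–Schwarz. ∎

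## C Lower bounds

We construct an instance with $L$ an absolute constant and a particular radius $D_0$. Rescaling the space and the operator then gives any $L$ and $D$. A subscript such as $u_{>i}$ means that all other coordinates are set to zero.

### C.1 A chain with weak long-range links

Let $d=2^K$ be the least power of two with $d\ge10^4T$. Fix a small absolute constant $\kappa>0$, and define

$$a_k=\kappa\alpha(4^k),\qquad B_k(z)=2^{-k}\sum_{l<2^k}z^l,\qquad \varphi(z)=\prod_{k=1}^K\big(1+a_kB_k(z)\big).$$

The polynomial $\varphi$ has no zeros in the closed unit disc. We also write $\varphi u$ for the causal convolution that it defines on $\ell^2(\mathbb Z)$.

At $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$,

$$|B_k|\le\min\{1,\pi/(2^k|\omega|)\},\qquad |1-B_k|\le\min\{2,2^k|\omega|\}.$$

Also $(1+a_k)e^{-2a_k|1-B_k|}\le|1+a_kB_k|\le e^{a_k|B_k|}$. For small $\kappa$, multiplying these bounds gives

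$$\varphi(1)(2+d|\omega|)^{-1/4}\le|\varphi(e^{\mathrm i\omega})|\le C|\omega|^{-1/4}. \tag{C.1}$$

Since $\alpha$ is non-increasing and at most one,

$$c\,e^{cI(T)}\le\varphi(1)\le d^{1/4}. \tag{C.2}$$

**Lemma C.1.** *Let $u$ have finite support in $(-\infty,i]$, and set $\alpha(0)=1$. For every integer $m\ge0$,*

$$\|(\varphi u)_{>i+2m}\|\le C\kappa\,\alpha(m^2)\|\varphi u\|.$$

*In particular, $\|\varphi u\|\le2\|(\varphi u)_{\le i}\|$.*

*Proof.* Write $\varphi=\varphi_1\varphi_2$, where $\varphi_1$ contains the factors with $2^k\le m$. The sequence $u'=\varphi_1u$ vanishes beyond $i+2m$. So does $\varphi_2^*u'$, because the adjoint filter is anticausal. By Parseval's identity,

$$\|(\varphi u)_{>i+2m}\|\le\|(\varphi_2-\varphi_2^*)u'\|\le2\sup_\omega|\arg\varphi_2|\,\|\varphi u\| .$$

Finally, $|\arg\varphi_2|\le2\kappa\alpha(m^2)\sum_k|\operatorname{Im}B_k|$. This sum is at most $C$, since $|\operatorname{Im}B_k|\le\min\{|B_k|,|1-B_k|\}$. ∎

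Let $\Phi$ be the lower triangular $d\times d$ Toeplitz matrix of $\varphi$. Let $\partial$ be the difference matrix of the same size, and put

$$H=\Phi\partial\Phi^\top,\qquad x^*=\Phi^{-\top}\mathbf 1 .$$

The matrix $H$ is invertible and monotone, and $Hx^*=\Phi e_1$.

*The norm of $H$.* For finitely supported $u$, Lemma C.1 and causality give $\|\varphi u_{\le0}\|\le2\|\varphi u\|$. Hence $\|\varphi u_{\ge1}\|\le3\|\varphi u\|$. For $x\in\mathbb R^d$, put $w=\varphi^*x$ and $u_t=w_t-w_{t-1}$ on $\mathbb Z$. Then $Hx$ is the restriction of $\varphi(u_{\ge1}+w_0e_1)$ to $[1,d]$. By (C.1), $|1-z||\varphi|^2$ is bounded and $\int|\varphi|^2\le C$. Both terms therefore have norm at most $C\|x\|$, and $\|H\|\le C$.

*The norm of $x^*$.* The indicator of an interval in $[1,d]$ has Fourier transform bounded by $\min\{d,\pi/|\omega|\}$. Thus (C.1) gives

$$\|\Phi^{-\top}\mathbf 1_{[i,d]}\|^2\le D_0^2:=Cd/\varphi(1)^2\qquad(1\le i\le d). \tag{C.3}$$

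In particular $\|x^*\|\le D_0$. By (C.2), $D_0^{-2}\ge c\,e^{cI(T)}/T$.

Fix an absolute constant $\beta\in(0,1/10]$ with $\beta\|H\|\le1/2$, and define

$$A_0(x)=(\mathrm{Id}+\beta H^\top)H(x-x^*).$$

This operator is $(4\beta/9)$-cocoercive, since

$$\langle A_0(x)-A_0(y),x-y\rangle\ge\beta\|H(x-y)\|^2\ge\tfrac{4\beta}9\|A_0(x)-A_0(y)\|^2 .$$

**Lemma C.2.** *Let $x\in\mathbb R^d$ be supported on its first $i\ge0$ coordinates.*

*(a) For $m\ge1$, $\|A_0(x)_{>i+5m}\|\le C\kappa\alpha(m^2)\|A_0(x)\|$.*

*(b) If $i\le d/2$, then $\|A_0(x)\|\ge1/(2D_0)$. If also $\|x\|\le R$ and $R\ge2D_0$, then $\operatorname{Gap}_R(x)\ge\beta/4$.*

*Proof.* Put $v=H(x-x^*)$, so that $\|A_0(x)\|\ge\|v\|/2$.

(a) We have $v=\Phi(\partial\Phi^\top x-e_1)$, and the vector in parentheses vanishes beyond $i+1$. With $i'=i+1+2m$, Lemma C.1 gives $\|v_{>i'}\|\le C\kappa\alpha(m^2)\|v\|$. Next, $H^\top v_{\le i'}$ is $\Phi$ applied to a vector that vanishes beyond $i'$. Its part beyond $i'+2m\le i+5m$ therefore obeys the same bound. Combine these estimates with $A_0(x)=v+\beta H^\top v$.

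(b) We have $\langle v,x^*\rangle=(\Phi^\top x)_d-1=-1$, which gives the residual bound.

If $\|v\|\ge1$, the test point $(x+x^*)/2$ gives a gap of at least $\beta\|v\|^2/4\ge\beta/4$. Otherwise, put

$$\rho=\frac2d\sum_{l>d/2}\mathbf 1_{[l,d]},\qquad h=-\Phi^{-\top}\rho .$$

By (C.3), $\|x^*+h\|\le2D_0$. Since $\partial\rho=(2/d)\mathbf 1_{>d/2}$, we have $\|Hh\|\le\varphi(1)\sqrt{2/d}\le1/2$. The test point $x^*+h$ gives

$$\langle Hh,x-x^*-h\rangle+\beta\langle Hh,v-Hh\rangle\ge\Big(\frac12-\frac1d\Big)-\frac{3\beta}4\ge\frac14 .\qquad∎$$

### C.2 Proof of Theorem 2

Let $O:\mathbb R^d\to\mathbb R^{d'}$ be a uniformly random linear isometry with columns $O_i$. Define

$$A(x)=OA_0(O^\top x)+(\mathrm{Id}-OO^\top)x .$$

This operator is affine and $(4\beta/9)$-cocoercive, with zero $Ox^*$.

**The oracle.** For a threshold $\theta>0$, let $\ell(x)$ be the largest $i$ with $|\langle x,O_i\rangle|>\theta\|x\|$, or $0$ if there is none. Put $x'=(O^\top x)_{\le\ell(x)}$ and

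$$V(x,m)=\begin{cases}O\,[A_0(x')]_{\le\ell(x)+5m}+x-Ox'&\text{if }\ell(x)+5m<d,\\ A(x)&\text{otherwise.}\end{cases}$$

The linear part of $A_0$ is invertible and $x^*_d\ne0$. Hence, for small $\theta$, the ratio $\|x\|/\|A(x)\|$ is bounded on $\{\ell(x)<d\}$, independently of $\theta$, $d'$ and $O$. Since $\|O^\top x-x'\|\le\theta\sqrt d\,\|x\|$, we can choose $\theta$ so that on this set

$$\|O^\top x-x'\|\le\kappa\alpha(d^2)\|A(x)\|,\qquad \|A_0(x')\|\le2\|A(x)\| . \tag{C.4}$$

For small $\kappa$, Lemma C.2(a) now gives, for all $x$ and $m$,

$$\|V(x,m)-A(x)\|\le\tfrac1{20}\alpha(m^2)\|A(x)\| . \tag{C.5}$$

So $V$ satisfies Assumption 2.

**Progress of a method.** For later use, we allow total effort $700T$. Fix the method's coins, and let $s$ be five times the effort spent so far. Consider a modified run in which $\ell(x)$ is computed from the first $s$ columns only.

In that run the columns are revealed in order, and each new query is determined by the first $s$ of them. Given those columns, each later one is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, it exceeds the threshold with probability at most $1/(\theta^2(d'-d))$.

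Take a union bound over the columns, the queries and the output. For large $d'$, with probability at least $0.99$, no unrevealed column ever exceeds the threshold. On this event the two runs coincide, and $\ell(\hat X)\le3500T\le d/2$.

By (C.4) and Lemma C.2(b), $\|A(\hat X)\|\ge1/(4D_0)$. Suppose also that $\|\hat X\|\le R$. Restrict the test points to the range of $O$, and take $\theta$ small enough in terms of $R$ and $d$. Replacing $O^\top\hat X$ by $\hat X'$ then changes the gap by at most $\beta/8$, so $\operatorname{Gap}_R(\hat X)\ge\beta/8$.

Averaging over $O$ yields a fixed instance on which these bounds hold with probability at least $1/2$. Since $D_0^{-2}\ge c\,e^{cI(T)}/T$, rescaling proves the theorem. ∎

## D Heavy tails

This appendix proves Theorem 3. Write $\alpha_\xi(m)=\int_0^{1/m}Q(p)\,dp$.

**Upper bound.** Take $m=2^k$ samples at $x$. If $A(x)=0$, they vanish almost surely. Otherwise normalize $\|A(x)\|=1$.

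For the analysis, clip each error at norm $u=Q(1/m)$. The removed part has conditional mean norm at most $\mathbb E(\xi-u)_+\le\alpha_\xi(m)$. The clipped part has conditional second moment at most

$$\mathbb E\min\{\xi,u\}^2\le2\sum_{l=0}^k2^{-l}Q(2^{-l})^2\le2\sum_{l=0}^k2^l\alpha_\xi(2^l)^2 .$$

After centering, the clipped parts are orthogonal martingale differences. The expected error of the sample mean is therefore at most

$$e_k=4\sum_{l=0}^k2^{-(k-l)/2}\alpha_\xi(2^l).$$

Form five such means in succession. Return the one with the smallest radius of a ball, centered at it, that contains three of the five. If three means are within $s$ of $A(x)$, the selected one is within $3s$. By the conditional Markov inequality, the probability that at least three are farther than $s$ is at most $10(e_k/s)^3$. Integrating this tail bounds the root-mean-square error by $Ce_k$.

This estimator uses $5\cdot2^k$ samples and does not depend on $\xi$. At effort $m$, use whichever affordable estimator has the best bound, including the estimator $0$. This defines a non-increasing profile with

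$$I(T)\le3+C\sum_{2^k\le T}e_k\le3+CI_\xi(T),$$

and Theorem 1 applies.

For Theorem 4, note that $\alpha_\xi(m)\le m^{-1/2}+\mathbb E[\xi;\,\xi>\sqrt m]$. If $\mathbb E[\xi\log^q\xi]<\infty$, it follows that $e_k=O(k^{-q})$.

**Lower bound.** Apply the construction of Appendix C with $\alpha=\min\{1,\alpha_\xi\}$. Since $\alpha_\xi(m)\to0$, the difference $I_\xi(T)-I(T)$ is bounded by a constant depending on $\xi$.

Define $1=p_0>p_1>\cdots$ by $\int_0^{p_i}Q=2^{-i}\mathbb E\xi$. Since $Q$ is non-increasing, $p_i\le2^{-i}$. Put

$$w_i=\int_{p_{i+1}}^{p_i}Q,\qquad n_0=1,\qquad n_{i+1}=\lceil p_i^{-1/2}\rceil,$$

$$\Delta_i(x)=V(x,n_{i+1})-V(x,n_i).$$

For $\omega$ uniform on $(0,1]$, define

$$g(x;\omega)=V(x,1)+\frac{Q(\omega)}{w_i}\,\Delta_i(x)\qquad\text{when }p_{i+1}<\omega\le p_i .$$

Since $V(x,m)=A(x)$ for $m\ge d$, telescoping gives $\mathbb E\,g(x;\omega)=A(x)$.

We have $\Delta_0=0$. For $i\ge1$, $\alpha(n_i^2)\le\int_0^{p_{i-1}}Q=4w_i$, so (C.5) gives $\|\Delta_i(x)\|\le\frac25w_i\|A(x)\|$. Because $Q\ge1$,

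$$\|g(x;\omega)-A(x)\|\le\Big(\frac1{20}+\frac25Q(\omega)\Big)\|A(x)\|\le Q(\omega)\|A(x)\| .$$

Thus Assumption 3 holds.

A sample with $\omega\in(p_{i+1},p_i]$ depends on no more columns of $O$ than a call of effort $n_{i+1}$. The mean of this effort is at most $2\sum_i\sqrt{p_i}<7$. By Markov's inequality, $T$ samples have total effort at most $700T$ with probability at least $0.99$. The seeds are independent of $O$, so we may condition on them and apply the argument of Appendix C.2.

**The criterion.** Since $\alpha_\xi(m)\to0$, we have $I_\xi(T)=o(\log T)$. By Fubini's theorem, $I_\xi$ is bounded exactly when $\int_0^1Q(p)\log(1/p)\,dp<\infty$.

This is equivalent to $\mathbb E[\xi\log\xi]<\infty$. One direction follows from $Q(p)\le\mathbb E\xi/p$. For the other, distinguishing whether $Q(p)\ge p^{-1/2}$ gives

$$Q(p)\log(1/p)\le2Q(p)\log Q(p)+p^{-1/2}\log(1/p).\qquad∎$$
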